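# Long-Run Performance from Short Rollouts: Optimal Error Bounds for Autoregressive Simulators of Markov Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence model trained on a mixture of Markov processes can be rolled out to approximate the distribution of a long-run performance measure. Mittal, Zheng, Dong and Namkoong (2025) bound the Wasserstein error by $c_1\sqrt{\mathrm{KL}(\mu\|\widehat\mu)}+c_2/\sqrt t$, provided the model is itself a mixture of the same processes. Under weaker assumptions on the system and none on the model, we show that the optimal error from $J$ rollouts of length $t$ has order
$$\epsilon+\big(t\log(e/\epsilon)\big)^{-\beta/2}+t^{-\beta}.$$
Here $\epsilon$ is $J^{-1/2}$ plus the model's total variation error on $[0,t]$. One may take $\beta=1$ for every prior, and $\beta=2$ when the performance measure has a density of bounded variation. The rate is attained by a time average with complex weights. Ordinary time averages cannot attain it.

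**Keywords:** Autoregressive sequence models, Markov mixtures, Steady-state simulation, Minimax rates

## 1. Introduction

Service operators care about long-run quantities such as utilization and mean queue length, but rarely know the parameters that determine them. Mittal et al. (2025) train a sequence model on event streams, simulate many trajectories (rollouts), and report the distribution of their time averages. Suppose the data come from a Markov process $P_\theta$ with $\theta\sim\mu$, and let $f(\theta)$ be the long-run average of interest. Their main result, Theorem 1, bounds the Wasserstein error of the simulated time average:
$$W\big(f(\widehat X_{0:t}),f(\theta)\big)\le c_1\sqrt{\mathrm{KL}(\mu\|\widehat\mu)}+\frac{c_2}{\sqrt t}.\tag{1}$$

This bound requires the trained model to be an exact mixture $\int P_\theta\,d\widehat\mu(\theta)$. Its first term can be infinite even when the model fits the training horizon perfectly. Its second term calls for rollouts of length $\eta^{-2}$ to reach accuracy $\eta$. We determine how much a finite rollout actually reveals about long-run performance.

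**A faster rate for arbitrary models.** We replace the time average by a complex-weighted average. For any trained model and any prior, the error with unlimited rollouts is at most
$$C\sqrt{\mathrm{KL}(\mathbb P_{0:t}\|\widehat P_{0:t})}+\frac{C}{\sqrt{t\log t}},$$
where the divergence is the excess log loss on $[0,t]$. The second term becomes $C/(t\log t)$ when $f(\theta)$ has a density of bounded variation. For a sufficiently accurate model, these two rates improve to $C/t$ and $C/t^2$ (Theorem 1).

**A stronger bound for the original method.** In the setting of (1), we control rollouts of every length by the loss at a finite training horizon. Inequality (1) is a limiting case, with $c_1$ halved (Corollary 1).

**Optimality.** The rate has a matching lower bound for every horizon, model error and number of rollouts. The ordinary time average can have error of order $t^{-1/2}$ even when $f(\theta)$ is uniform. The rate also fails if geometric ergodicity is relaxed to a subexponential moment condition (Theorem 2).

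After reviewing earlier work in Section 2, we set up the problem in Section 3 and describe the method in Section 4. Sections 5 and 6 give the upper and lower bounds, and Section 7 concludes. All proofs are in the Appendix.

We write $W$ for the Wasserstein-1 distance, which equals the $L^1$ distance between distribution functions. Norms $\|\cdot\|_p$ refer to Lebesgue measure on $\mathbb R$, and $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. The constants $C$ and $c$ may change from line to line, and $\log(e/0)=\infty$.

## 2. Related Work

Simulating future data to quantify uncertainty underlies martingale posteriors (Fong et al. 2023) and the exchangeable sequence models of Ye and Namkoong (2024). Mittal et al. (2025) carry the idea to Markov mixtures, and we use their setting. Their Lemma 1 already compares bounded path functionals under an arbitrary model and under the truth. Passing from there to $f(\theta)$ still costs $t^{-1/2}$.

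Faster rates are known for mixtures of coin tosses. Mijoule et al. (2016) obtain $1/t$ for the ordinary average under a smooth prior. With $J$ coins and an arbitrary prior, Tian et al. (2017) obtain $1/t$ for $t=O(\log J)$, and Vinayak et al. (2019) obtain $1/\sqrt{t\log J}$ for a range of larger $t$. The form of our rate at $\beta=1$ comes from these two papers, as does the moment-matching idea in our lower bound. Lee and Kennedy (2026) find pointwise minimax rates for smooth binomial mixing densities. These results use conditional independence and a known likelihood. Here the observations are dependent, the transition laws are unknown, and the simulator may be misspecified.

For dependent panels, Okui and Yanagi (2019) study the empirical distribution of time averages and jackknife corrections for smooth functionals. Jochmans and Weidner (2018) derive the leading bias under Gaussian noise. Our method cancels noise cumulants of all orders at once, which lets it resolve scales below $t^{-1/2}$.

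Several of our tools have precedents. Stefanski (1989) and Stefanski et al. (2005) use imaginary noise to estimate entire functions of a normal mean without bias. Complex coefficients with vanishing power sums appear in splitting methods (Castella et al. 2009). Our proof uses the spectral method of Nagaev (1957) on weighted spaces (Kontoyiannis and Meyn 2003), together with the parallel transport of eigenvectors from Kato's (1950) adiabatic theorem. The new step is Lemma 1, which gives the cancellation uniformly over geometrically ergodic dynamics.

## 3. Problem Formulation

Let $\{P_\theta:\theta\in\Theta\}$ be a measurable family of laws of time-homogeneous Markov processes on a Polish space $\mathcal S$, with right-continuous paths having left limits. Each $P_\theta$ includes an initial law, and $\mathbb E_{\theta,x}$ denotes expectation from state $x$. The data follow $\mathbb P=\int P_\theta\,d\mu(\theta)$. For a measurable $h:\mathcal S\to\mathbb R$, set
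$$f(X_{0:t})=\frac1t\int_0^th(X(s))\,ds.$$
Under Assumption 1 below, this converges in $L^1(P_\theta)$ to a constant $f(\theta)$. We suppose that all values $f(\theta)$ lie in a known closed interval $I$ of length $D\in(0,\infty)$. The target is the distribution function $F$ of $f(\theta)$ under $\mu$.

The trained model $\widehat P$ is an arbitrary law on paths. Its error at horizon $t$ is
$$\delta_t=\mathrm{TV}(\mathbb P_{0:t},\widehat P_{0:t})\le\sqrt{\tfrac12\mathrm{KL}(\mathbb P_{0:t}\|\widehat P_{0:t})},\tag{2}$$
where the inequality is Pinsker's. We observe $J$ independent rollouts from $\widehat P_{0:t}$. The value $J=\infty$ means that sample means are replaced by expectations, as is implicit in (1).

## 4. Methodology

### 4.1. A time average with complex weights

We need a curve $g:[0,1]\to\mathbb C$ satisfying
$$\int_0^1g(x)\,dx=1,\qquad \int_0^1g(x)^k\,dx=0\quad\text{for all }k\ge2.\tag{3}$$
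Let $\mathcal P_s(\alpha)=\sum_{k\in\mathbb Z}s^{|k|}e^{ik\alpha}$ be the Poisson kernel, and put
$$w_0(s)=\frac{\sqrt{1-s}}{16},\qquad w_1(\alpha)=\frac34+\frac{\cos\alpha}{4}-\int_0^1\mathcal P_s(\alpha)w_0(s)\,ds.$$
Since $0\le\mathcal P_s\le2/(1-s)$, we have $1/4\le w_1\le1$. The curve has four stages.

1. It rests at $0$ for time $1/4$.
2. It follows $8s$ for $s\in[0,1]$, spending time $w_0(s)\,ds/2$ in $ds$.
3. It follows $8e^{i\alpha}$ for $\alpha\in[0,2\pi]$, spending time $w_1(\alpha)\,d\alpha/(2\pi)$ in $d\alpha$.
4. It retraces stage 2 back to $0$.

The total time is $\frac14+\int w_0+(\frac34-\int w_0)=1$. For $k\ge1$,
$$\int_0^1g^k=8^k\Big(\int_0^1s^kw_0(s)\,ds+\frac1{2\pi}\int_0^{2\pi}e^{ik\alpha}w_1(\alpha)\,d\alpha\Big)=1(k=1),$$
which is (3). The curve is absolutely continuous, with $|g|\le8$ and $\int|g'|=16+16\pi$. Also $\int|g'|^2<\infty$, because $1/w_0$ and $1/w_1$ are integrable.

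Let $0=S_0<S_1<\cdots$ be the times of a rate-one Poisson clock independent of the path. Define
$$Y_j=\int_{S_{j-1}}^{S_j}h(X(s))\,ds,\qquad g_j=n\int_{(j-1)/n}^{j/n}g(x)\,dx,\qquad Z=\frac1n\sum_{j=1}^ng_jY_j.\tag{4}$$

To see the purpose of (3), suppose the $Y_j$ were i.i.d. The $k$th cumulant of $Z$ would then contain the factor $n^{-1}\sum_jg_j^k$, which nearly vanishes for $k\ge2$. An entire function of $Z$ would thus be nearly unbiased for its value at $f(\theta)$. Lemma 1 shows that this survives Markov dependence. The Poisson clock removes any periodicity of the process.

### 4.2. Estimating the performance distribution

Let
$$q(x)=\frac3{8\pi}\Big(\frac{\sin(x/4)}{x/4}\Big)^4,\qquad G(z)=\frac12+\int_0^zq(\zeta)\,d\zeta.$$
Then $q$ is an even probability density with second moment $12$, and $G$ is the entire extension of its distribution function.

> **Algorithm 1: Long-run distribution from finite rollouts**
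>
> **Input:** model $\widehat P$, horizon $t\ge4$, number of rollouts $J$, tolerance $\epsilon\in[0,1]$, interval $I$, scale $\sigma$ from Lemma 1.
>
> 1. Set $n=\lfloor t/4\rfloor$, $L=\min\{n,\log(e/\epsilon)\}$ and $K=\sqrt{nL}/(12\sigma)$.
> 2. For $l=1,\dots,J$, generate a rollout and a clock, and compute $Z_l$ by (4). Put $Z_l=0$ if $S_n>t$ or an integral fails to converge absolutely.
> 3. Set $Z_l^*=Z_l$ if $K|\operatorname{Im}Z_l|\le L/4$, and $Z_l^*=\operatorname{Re}Z_l$ otherwise.
> 4. For $x\in I$, set $\widetilde F(x)=J^{-1}\sum_l\operatorname{Re}G\big(K(x-Z_l^*)\big)$.
> 5. Clip $\widetilde F$ to $[0,1]$ and rearrange it increasingly on $I$.
>
> **Return:** the resulting distribution function $\widehat F$ of a law on $I$.

The algorithm uses neither the prior nor the transition laws. Any upper bound on $\sigma$ may be used in its place.

## 5. Theoretical Insights

Write $\xi_j=X(S_j)$ and $\overline Y_j=\int_{S_{j-1}}^{S_j}|h(X(s))|\,ds$.

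**Assumption 1.** There are constants $a>0$, $B\ge1$ and $\rho\in(0,1)$ such that every $\theta$ admits a measurable $V=V_\theta\ge1$ and a probability $\pi=\pi_\theta$ with:

- (A1) $|\mathbb E_{\theta,x}\phi(\xi_j)-\pi(\phi)|\le B\rho^jV(x)$ for all $x$, all $j\ge0$ and all complex measurable $\phi$ with $|\phi|\le V$;
- (A2) $\mathbb E_{\theta,x}[e^{a\overline Y_1}V(\xi_1)]\le BV(x)$ for all $x$;
- (A3) $\pi(V)\le B$ and $\mathbb E_\theta V(X(0))\le B$.

This is weaker than what (1) requires. Assumptions 1, 2 and 5 of Mittal et al. (2025), with the splitting construction in their Proposition 1, provide regeneration times $T(0)<T(1)<\cdots$ with the following properties from every starting state $x$.

- (R1) The process $X(T(0)+\cdot)$ is independent of $T(0)$. It is the Markov process started from a law $\varphi_\theta$ that does not depend on $x$.
- (R2) The cycles are identically distributed, with a law that does not depend on $x$. Their lengths $\tau(j)=T(j)-T(j-1)$ are i.i.d.
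- (R3) We have $\inf_\theta\mathbb E\tau(1)>0$, and the following are bounded uniformly in $\theta$ and $x$:
$$\mathbb ET(0),\qquad \mathbb E\int_0^{T(0)}|h(X(s))|\,ds,\qquad\mathbb E\tau(1)^2,\qquad\mathbb E\Big(\int_{T(0)}^{T(1)}|h(X(s))|\,ds\Big)^2.$$

**Proposition 1.** *Assumption 1 holds in each of the following cases.*

*(i) Properties (R1)–(R3) hold. One may then take $V\equiv1$.*

*(ii) We have $|h|\le1$, and there are constants $B_0\ge1$ and $\kappa>0$, common to all $\theta$, such that (A3) holds with $B_0$ and $|\mathbb E_{\theta,x}\phi(X(s))-\pi(\phi)|\le B_0e^{-\kappa s}V(x)$ for all $x$, $s\ge0$ and $|\phi|\le V$.*

The uniformity in $x$ in (R3) excludes the M/M/1 queue with unlimited waiting room. Case (ii) includes it.

**Assumption 2.** For some $\beta\in[1,2]$ and $A<\infty$,
$$\|F(\cdot+y)+F(\cdot-y)-2F\|_1\le A|y|^\beta\quad\text{for all real }y.$$

*Every* distribution satisfies Assumption 2 with $\beta=1$ and $A=2$. A density of total variation $A$ satisfies it with $\beta=2$. The assumption concerns only the law of $f(\theta)$, so the dynamics may vary irregularly with $\theta$.

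The following lemma is the key estimate.

**Lemma 1.** *Under Assumption 1, there are $\sigma,M,C$ depending only on $(a,B,\rho)$ with the following properties. For all $\theta$ and $n\ge1$, the variable $U=n(Z-f(\theta))/\sigma$ satisfies $\mathbb E_\theta e^{|U|}<\infty$ and*
$$|\mathbb E_\theta e^{zU}-1|\le M/n\qquad(z\in\mathbb C,\ |z|\le1),\tag{5}$$
$$\mathbb E_\theta e^{y\operatorname{Im}U}\le Me^{ny^2}\qquad(-1\le y\le1).\tag{6}$$
*The ordinary time average satisfies*
$$\mathbb E_\theta|f(X_{0:u})-f(\theta)|\le C/\sqrt u\qquad(u\ge1).\tag{7}$$

Thus $\mathbb E_\theta e^{zU}$ is almost $1$, although $|U|$ typically has size $\sqrt n$. To state the main result, define
$$R_\beta(t,\epsilon)=\big(t\log(e/\epsilon)\big)^{-\beta/2}+t^{-\beta}.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\widehat P$ be any model, and let $t\ge4$. There is a constant $C$, depending only on $(a,B,\rho,A,D)$, for which the output of Algorithm 1 satisfies the following.*

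*(a) If $\delta_t+J^{-1/2}\le\epsilon\le1$, then*
$$\mathbb E\,W(\widehat F,F)\le\underbrace{2D\epsilon}_{\text{model and sampling error}}+\underbrace{\frac{C}{(t\log(e/\epsilon))^{\beta/2}}+\frac C{t^\beta}}_{\text{finite-horizon error}}.$$

*(b) With the default tolerance $\epsilon=1/t$, whatever the values of $\delta_t$ and $J$,*
$$\mathbb E\,W(\widehat F,F)\le C\big(\delta_t+J^{-1/2}+(t\log t)^{-\beta/2}\big).$$

For comparison with (1), take $\beta=1$, $J=\infty$ and $\epsilon=\delta_t$. If the model is a mixture with prior $\widehat\mu$, then (2) and data processing give $2D\delta_t\le\sqrt2D\sqrt{\mathrm{KL}(\mu\|\widehat\mu)}$. When $D$ is the diameter of the range of $f$, this is the first term of (1) with its original constant. The horizon term is always $O(t^{-1/2})$, and it falls to $O(1/t)$ as the model improves. Part (b) needs no knowledge of the training error, and neither part needs knowledge of $\beta$.

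The same analysis strengthens (1) without changing the estimator.

**Corollary 1.** *Let Assumption 1 hold and let $\widehat P=\int P_\theta\,d\widehat\mu(\theta)$. For every training horizon $t\ge4$ and rollout length $u\ge1$,*
$$W\big(f(\widehat X_{0:u}),f(\theta)\big)\le D\delta_t+\frac{C}{\sqrt{t\log(e/\delta_t)}}+\frac Ct+\frac C{\sqrt u}.$$

Letting $t\to\infty$ gives (1) with $c_1=D/\sqrt2$, without the separability assumption of Mittal et al. (2025). At finite $t$, a mixture model that fits $[0,t]$ exactly has error $O(1/t)$ at rollout length $t^2$, even if $\mathrm{KL}(\mu\|\widehat\mu)=\infty$.

Our last upper bound treats the queue and prior in the uncertainty experiment of Mittal et al. (2025), which (1) does not cover.

**Corollary 2.** *Consider an initially empty M/M/1 queue with independent arrival and service rates $\lambda\sim U[1.5,2.5]$ and $\nu\sim U[3,6]$. Let $F$ be the distribution function of the long-run mean number in system. Run Algorithm 1 with $h(x)=\min\{x,H\}$, $H=\lceil6\log t\rceil$, $I=[0,5]$, $\epsilon=t^{-1/2}$ and $\sigma=H\sigma_0$, for a suitable absolute constant $\sigma_0$. Then, for any model,*
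$$\mathbb E\,W(\widehat F,F)\le C\Big(\delta_t+J^{-1/2}+\frac{\log t}t\Big).$$

Theorem 1 and Corollary 1 also apply to posterior inference. Given a history ending in state $x$, the future is a Markov mixture started at $x$. Condition (A3) then requires $V_\theta(x)\le B$, while $\delta_t$ and Assumption 2 refer to the conditional laws.

## 6. Horizon and Data Requirements

**Theorem 2.** *There are an absolute constant $c>0$ and a family $\{P_\theta\}$ satisfying Assumptions 1, 2, 3 and 5 of Mittal et al. (2025), with $I=[1/4,3/4]$ and $0\le h\le1$, such that the following hold.*

*(a) For all $\beta\in[1,2]$, $t\ge4$ and $\epsilon\in[0,1]$, there are priors $\mu_\pm$ satisfying Assumption 2 with $A=6$ for which*
$$\mathrm{KL}(\mathbb P^+_{0:t}\|\mathbb P^-_{0:t})\le\epsilon^2,\qquad W(F_+,F_-)\ge c\big(\epsilon+R_\beta(t,\epsilon)\big).$$
*Consequently, let $\delta\in[0,1]$ and $\epsilon=\max\{\delta,J^{-1/2}\}$. Every procedure using $J$ rollouts of length $t$ has expected error at least $c(\epsilon+R_\beta(t,\epsilon))$ for one of these priors and some model with $\mathrm{KL}(\mathbb P_{0:t}\|\widehat P_{0:t})\le\delta^2$.*

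*(b) For every sufficiently large integer $t$, there is a prior under which $f(\theta)$ is uniform on $I$ and $W(f(X_{0:t}),f(\theta))\ge c/\sqrt t$.*

*(c) The distributions $F_\pm$ in (a) also arise from two mixtures over another regenerative Markov family that have identical laws on $[0,t]$. In that family, all cycles have length one. Under each $P_\theta$, we have $T(0)\le t+1$, and $T(0)=1$ with probability at least $1-\epsilon$.*

Part (a) shows that Theorem 1(a) is optimal up to constants. Part (b) shows that a new estimator is needed. For a density of bounded variation and $\delta_t+J^{-1/2}=O(\eta)$, Algorithm 1 reaches accuracy $O(\eta)$ at a horizon of order $1/(\eta\log(1/\eta))$. Time averages need order $\eta^{-2}$ in the worst case.

Part (c) identifies an obstruction caused by dependence. Take $\epsilon=(t+1)^{-p}$, so that $\mathbb E_\theta T(0)^p\le2$ under the initial law. Even a perfect model with unlimited rollouts then incurs error at least of order $(t\log t)^{-\beta/2}$. Taking $\epsilon=e^{-(t+1)^\gamma}$ with $0<\gamma<1$ keeps $\mathbb E_\theta e^{T(0)^\gamma}$ bounded and forces error at least of order $t^{-\beta(1+\gamma)/2}$. So neither moment condition can replace Assumption 1.

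## 7. Conclusion

We have determined the optimal rate for recovering the distribution of long-run performance from finite rollouts of an imperfect simulator. For densities of bounded variation, the horizon term improves from $t^{-1/2}$ to $(t\log t)^{-1}$ without knowledge of the training error. For arbitrary priors and polynomially small $\epsilon$, the gain is a factor $\sqrt{\log t}$. The final rate $t^{-\beta}$ needs exponentially small $\epsilon$, and Theorem 2 shows that this is unavoidable. We leave open smoothness $\beta>2$, a data-driven choice of $\sigma$, and the sharp logarithmic factor in Corollary 2.

# Appendix

## EC.1. Proofs for Section 5

### EC.1.1. Proof of Proposition 1

We suppress $\theta$.

(i) Let $m_0$ bound the four quantities in (R3), and let $\mathcal L_0$ be the transition kernel of $(\xi_j)$. By (R1) and Jensen's inequality,
$$\mathcal L_0(x,\cdot)=\mathbb E_x\int_0^\infty e^{-s}1(X(s)\in\cdot)\,ds\ge\mathbb E_x[e^{-T(0)}]\,\varphi\mathcal L_0\ge e^{-m_0}\varphi\mathcal L_0.$$
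This Doeblin minorization contracts total variation by the factor $\rho=1-e^{-m_0}$. Hence (A1) and (A3) hold with $V\equiv1$ and $B=2$.

The Paley–Zygmund inequality gives $P(\tau\ge\mathbb E\tau/2)\ge(\mathbb E\tau)^2/(4m_0)$ for $\tau=\tau(1)$. Thus $\mathbb Ee^{-2\tau}\le\chi$ for some $\chi<1$ independent of $\theta$, and $\mathbb E_xe^{-2T(j)}\le\chi^j$. Splitting into cycles and applying Cauchy–Schwarz,
$$\mathbb E_x\overline Y_1=\mathbb E_x\int_0^\infty e^{-s}|h(X(s))|\,ds\le m_0+\sqrt{m_0}\sum_{j\ge0}\chi^{j/2}=:m_1.$$
As in Khasminskii (1959), repeated use of the Markov property gives
$$\mathbb E_x\overline Y_1^k=k!\int_{0<s_1<\dots<s_k}e^{-s_k}\,\mathbb E_x\prod_{i=1}^k|h(X(s_i))|\,ds\le k!\,m_1^k.$$
So (A2) holds with $a=1/(2m_1)$ and $B=2$.

(ii) Averaging over the clock gives (A1) with $\rho=1/(1+\kappa)$. We also have $\mathbb E_xV(X(s))\le2B_0V(x)$ and $\overline Y_1\le S_1$. Hence (A2) holds with $a=1/2$ and $B=4B_0$. ∎

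### EC.1.2. Proof of Lemma 1

Fix $\theta$ and set $f=\int\mathbb E_xY_1\,\pi(dx)$. Step 4 identifies this number with the long-run average. By (A2) and (A3), $|f|\le B^2/a$. All constants and radii below depend only on $(a,B,\rho)$.

**Step 1: Spectral decomposition.** On the Banach space of complex measurable functions with $\|\phi\|_V=\sup|\phi|/V<\infty$, define
$$\mathcal L_z\phi(x)=\mathbb E_x[e^{z(Y_1-f)}\phi(\xi_1)],\qquad\Pi_0\phi=\pi(\phi)1.$$
By (A2), the $k$th Taylor coefficient of $\mathcal L_z$ has norm at most $Be^{B^2}a^{-k}$. So $\mathcal L_z$ is holomorphic for $|z|<a$. By (A1), $\|\mathcal L_0^j-\Pi_0\|_V\le B\rho^j$, and therefore $\Pi_0\mathcal L_0=\mathcal L_0\Pi_0=\Pi_0$.

Let $\gamma=(1-\rho)/4$. For $|\zeta|\ge\rho+\gamma$ and $|\zeta-1|\ge\gamma$, the resolvent
$$(\zeta-\mathcal L_0)^{-1}=\frac{\Pi_0}{\zeta-1}+\sum_{j\ge0}\zeta^{-j-1}(\mathcal L_0^j-\Pi_0)$$
has norm at most $2B/\gamma$. Restrict $z$ to a disc on which $\|\mathcal L_z-\mathcal L_0\|_V\le\gamma/(4B)$. The Neumann series then bounds the resolvent of $\mathcal L_z$ by $4B/\gamma$ on the same set.

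Integrating over $|\zeta-1|=\gamma$ gives the Riesz projections $\Pi_z$ (Kato 1966, Chapters III and VII). They are uniformly bounded, holomorphic in $z$, and commute with $\mathcal L_z$. By continuity they have rank one, and the corresponding eigenvalue is holomorphic and within $\gamma$ of $1$. Write it as $e^{\Lambda(z)}$ with $\Lambda(0)=0$. Then
$$e^{-\Lambda(z)}\mathcal L_z=\Pi_z+\mathcal N_z,\qquad\Pi_z\mathcal N_z=\mathcal N_z\Pi_z=0.$$

From now on we use the norm $\|\phi\|=\sup_{j\ge0}\rho^{-j}\|\mathcal N_0^j\phi\|_V$. It satisfies $\|\phi\|_V\le\|\phi\|\le B\|\phi\|_V$ and $\|\mathcal N_0\|\le\rho$. By Cauchy's estimates, we may shrink the disc so that $\|\mathcal N_z\|\le\rho_1:=(1+\rho)/2$ and $|\pi(\Pi_z1)-1|\le1/2$.

Put $v_z=\Pi_z1$ and $\ell_z=\pi\Pi_z/\pi(\Pi_z1)$. Then $\Pi_z\phi=\ell_z(\phi)v_z$ and $\ell_z(v_z)=1$. Multiply $v_z$, and divide $\ell_z$, by $\exp(-\int_0^z\ell_\zeta(v'_\zeta)\,d\zeta)$. The rescaled pair satisfies
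$$v_0=1,\qquad\ell_0=\pi,\qquad\ell_z(v_z)=1,\qquad\ell_z(v_z')=0.$$
On a smaller disc $|z|\le r$, with $r<a$, the functions $v_z,\ell_z,\Lambda(z)$ and their first two derivatives are bounded by $C$. Taylor's formula gives
$$|\ell_z(v_{z'})-1|\le C|z-z'|^2\qquad(|z|,|z'|\le r).\tag{8}$$
Finally, differentiate $\mathcal L_zv_z=e^{\Lambda(z)}v_z$ at $0$ and apply $\pi$. This gives $\Lambda'(0)=\pi(\mathcal L_0'1)=0$, so $|\Lambda(z)|\le C_1|z|^2$.

**Step 2: Slowly varying exponents.** Let $|z_1|,\dots,|z_n|\le r$ and $z_{n+1}=0$. Put $d_j=|z_j-z_{j+1}|$, and suppose $\sum_jd_j\le17r$. We claim that
$$\Big|e^{-\sum_j\Lambda(z_j)}\,\mathbb Ee^{\sum_jz_j(Y_j-f)}-1\Big|\le C\Big(|z_1|+\sum_jd_j^2+\sum_j\rho_1^jd_j\Big).\tag{9}$$
Note that the right side is itself bounded by a constant.

Set $\phi_{n+1}=1$ and $\phi_j=(\Pi_{z_j}+\mathcal N_{z_j})\phi_{j+1}$. By the Markov property, the left side of (9) is $|\mathbb E\phi_1(X(0))-1|$. Write $\phi_j=c_jv_{z_j}+\omega_j$ with $\ell_{z_j}(\omega_j)=0$. Then $c_{n+1}=1$ and $\omega_{n+1}=0$, while $c_j=\ell_{z_j}(\phi_{j+1})$ and $\omega_j=\mathcal N_{z_j}\phi_{j+1}$. Using $\ell_{z_{j+1}}(\omega_{j+1})=0$ and $\mathcal N_{z_j}v_{z_j}=0$, we obtain
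$$c_j-c_{j+1}=c_{j+1}\big(\ell_{z_j}(v_{z_{j+1}})-1\big)+(\ell_{z_j}-\ell_{z_{j+1}})(\omega_{j+1}),$$
$$\omega_j=\mathcal N_{z_j}\omega_{j+1}+c_{j+1}\mathcal N_{z_j}(v_{z_{j+1}}-v_{z_j}).$$
By (8),
$$|c_j-c_{j+1}|\le Cd_j^2|c_{j+1}|+Cd_j\|\omega_{j+1}\|,\qquad\|\omega_j\|\le\rho_1\|\omega_{j+1}\|+Cd_j|c_{j+1}|.$$

These inequalities first give $|c_j|+\|\omega_j\|\le(1+Cd_j)(|c_{j+1}|+\|\omega_{j+1}\|)$, so $|c_j|\le C$ for all $j$. The second inequality then gives $\|\omega_j\|\le C\sum_{k\ge j}\rho_1^{k-j}d_k$. Substituting into the first and using $2d_jd_k\le d_j^2+d_k^2$,
$$|c_1-1|\le C\sum_jd_j^2+C\sum_{j<k}\rho_1^{k-j-1}d_jd_k\le C\sum_jd_j^2.$$
Also $\|v_{z_1}-1\|\le C|z_1|$, and $|\mathbb E\phi(X(0))|\le B\|\phi\|$ by (A3). Applying the last bound to $\phi_1-1$ proves (9).

**Step 3: The complex weights.** Take $\sigma=\max\{8/r,8\sqrt{C_1}\}$. Since $\sum_jg_j=n$, we have $U=\sigma^{-1}\sum_jg_j(Y_j-f)$. Thus $|U|\le a\sum_j|Y_j-f|$, and iterating (A2) gives $\mathbb Ee^{|U|}<\infty$.

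Let $I_j=[(j-1)/n,j/n]$ and $o_j=\int_{I_j}|g'|$, with $o_{n+1}=0$. By Cauchy–Schwarz, $\sum_jo_j^2\le n^{-1}\int|g'|^2$. Fix $|z|\le1$ and put $z_j=zg_j/\sigma$. Since $g(1)=0$, we have $d_j\le(o_j+o_{j+1})/\sigma$ for every $j\le n$. Therefore
$$\sum_jd_j\le4(1+\pi)r<17r,\qquad\sum_jd_j^2\le C/n.$$
Because $g_j=0$ for $j\le n/4$, we also have $|z_1|+\sum_j\rho_1^jd_j\le C\rho_1^{n/4}$. The right side of (9) is thus at most $C/n$.

The power series of $\Lambda$ has no constant or linear term. Hence (3) gives
$$\int_0^1\Lambda(zg(x)/\sigma)\,dx=0.$$
On $I_j$, expand $\Lambda(zg(x)/\sigma)$ around $z_j$. The linear term averages to zero by the definition of $g_j$, and the remainder is at most $Co_j^2$. Summing over $j$ gives $|\sum_j\Lambda(z_j)|\le C/n$. Together with (9), this proves (5).

For (6), use (9) with $z_j=y\operatorname{Im}g_j/\sigma$. The bound on $\sum_jd_j$ still holds, and $\sum_j|\Lambda(z_j)|\le64C_1ny^2/\sigma^2\le ny^2$.

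**Step 4: The ordinary average.** Let $n=\lceil u\rceil$. Using (9) with $z_j\equiv\pm r/\sqrt n$ gives $\mathbb E|\sum_{j\le n}(Y_j-f)|\le C\sqrt n$.

Let $N_u$ be the number of clock times in $(0,u]$, and let $\Delta=|N_u+1-n|$. Then $\mathbb E\Delta^4\le Cu^2$. Assumption 1 gives $\sup_j\mathbb EV(\xi_j)\le C$, and hence $\sup_j\mathbb E\overline Y_j^2\le C$. By the Cauchy–Schwarz and Markov inequalities,
$$\mathbb E\Big|\int_u^{S_n}h(X(s))\,ds\Big|\le\sum_j\mathbb E\big[\overline Y_j1(|j-n|\le\Delta)\big]\le C\sum_j\min\Big\{1,\frac u{|j-n|^2}\Big\}\le C\sqrt u.$$
Since $|(n-u)f|\le C$, these bounds prove (7). ∎

### EC.1.3. Proof of Theorem 1

Put $q_K(x)=Kq(Kx)$. Using only the conclusions of Lemma 1, we show that for every tolerance $\epsilon$,
$$\begin{aligned}\mathbb E\,W(\widehat F,F)\le{}&\|F*q_K-F\|_1+\frac{2M\sigma}{n^2}+\frac{2Me^{-L}}K\\&+(\delta_t+e^{-n})\Big(D+\frac{2e^{L/4}}K\Big)+\frac1{\sqrt J}\Big(\frac D2+e^{L/4}\sqrt{\frac DK}\Big).\end{aligned}\tag{10}$$

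Clipping does not increase the $L^1(I)$ distance to $F$. Neither does increasing rearrangement (Chernozhukov et al. 2009), since it makes the superlevel sets of the two functions nested while preserving their lengths. So it suffices to bound $\mathbb E\|\widetilde F-F\|_{L^1(I)}$.

Write $\Phi_z(x)=G(K(x-z))$. For real $y$ and complex $\zeta$,
$$\Phi_{y+\zeta}-\Phi_y=\sum_{k\ge1}\frac{(-K\zeta)^k}{k!}\,q^{(k-1)}(K(\cdot-y)).\tag{11}$$
The Fourier transform of $q$ is supported in $[-1,1]$. Bernstein's inequality (Boas 1954, Chapter 11) therefore gives $\|q^{(k)}\|_p\le\|q\|_p\le1$ for $p=1,2$. It follows that
$$\|\Phi_{y+\zeta}-\Phi_y\|_p\le K^{-1/p}e^{K|\zeta|}\qquad(p=1,2).\tag{12}$$

Let $Z$ be computed from a true path of unlimited length, and let $Z^*$ be its modification in step 3 of the algorithm. The five terms of (10) arise as follows.

**1. Smoothing.** We have $\int\Phi_{f(\theta)}\,d\mu(\theta)=F*q_K$.

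**2. Bias.** By (5) and Cauchy's estimates, $|\mathbb E_\theta U^k|\le Mk!/n$ for $k\ge1$. Apply (11) with $y=f(\theta)$ and $\zeta=\sigma U/n$. Since $K\sigma/n\le1/12$ and $\mathbb E_\theta e^{|U|}<\infty$, we may take expectations term by term. This gives
$$\|\mathbb E_\theta\Phi_Z-\Phi_{f(\theta)}\|_1\le\frac M{nK}\sum_{k\ge1}\Big(\frac{K\sigma}n\Big)^k\le\frac{2M\sigma}{n^2}.$$

**3. Truncation.** Let $\Xi=K\operatorname{Im}Z$. Using (6) with $y=\pm\frac12\sqrt{L/n}$ gives $\mathbb E_\theta e^{6|\Xi|}\le2Me^{L/4}$. By (12),
$$\mathbb E_\theta\|\Phi_Z-\Phi_{Z^*}\|_1\le\frac1K\mathbb E_\theta\big[e^{|\Xi|}1(|\Xi|>L/4)\big]\le\frac{e^{-5L/4}}K\mathbb E_\theta e^{6|\Xi|}\le\frac{2Me^{-L}}K.$$

**4. Model error.** The clock satisfies $P(S_n>t)\le2^ne^{-t/2}\le e^{-n}$. So the law of $Z_1^*$ in the algorithm is within total variation $\delta_t+e^{-n}$ of the law of $Z^*$ under $\mathbb P$. For real $y$, the function $\Phi_y$ takes values in $[0,1]$. By (12), the set $\{\Phi_z:K|\operatorname{Im}z|\le L/4\}$ therefore has diameter at most $D+2e^{L/4}/K$ in $L^1(I)$. The two expectations of $\Phi$ differ by at most the product of these two bounds.

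**5. Sampling error.** Split $\Phi_{Z_l^*}$ into $\Phi_{\operatorname{Re}Z_l^*}$ and a remainder. The first part has pointwise variance at most $1/4$, so it contributes at most $D/(2\sqrt J)$. The remainder has $L^2$ norm at most $e^{L/4}/\sqrt K$ by (12). By Cauchy–Schwarz, it contributes at most $e^{L/4}\sqrt{D/(KJ)}$.

This proves (10). Since $q$ is even and has second moment $12$, Assumption 2 gives
$$\|F*q_K-F\|_1\le\tfrac12AK^{-\beta}\int|y|^\beta q(y)\,dy\le6AK^{-\beta}.\tag{13}$$

For (a), let $\eta=e^{1-L}=\max\{\epsilon,e^{1-n}\}\le1$. Then $\delta_t+e^{-n}\le2\eta$, $J^{-1/2}\le\eta$ and $e^{L/4}\le2\eta^{-1/4}$. The parts of (10) containing $e^{-L}$ or $e^{L/4}$ sum to at most
$$C(D\eta)^{1/2}(DK^2)^{-1/2}+2(D\eta)^{3/4}(DK^2)^{-1/4}\le D\eta+\frac C{DK^2},$$
by Young's inequality. Therefore
$$\mathbb E\,W(\widehat F,F)\le2D\epsilon+4De^{-n}+6AK^{-\beta}+\frac C{DK^2}+\frac{2M\sigma}{n^2}.$$
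Since $n\ge t/8$, each of the last four terms is at most $CR_\beta(t,\epsilon)$.

For (b), the choice $\epsilon=1/t$ gives $K\ge c\sqrt{t\log t}$, $e^{L/4}\le(et)^{1/4}\le C\sqrt K$ and $e^{-L}\le C/t$. Substituting these into (10) and (13) proves the claim. ∎

### EC.1.4. Proof of Corollary 1

Let $\widehat F$ be the output for $J=\infty$ and $\epsilon=\delta_t$. As above, $(\delta_t+e^{-n})e^{L/4}\le4$. So (10) and (13), with $\beta=1$, give $W(\widehat F,F)\le D\delta_t+CR_1(t,\delta_t)$.

Now apply (10) to the same output, treating $\widehat\mu$ as the true prior. The model error is then zero. Hence the law of $f(\theta)$ under $\widehat\mu$ is within $CR_1(t,\delta_t)$ of $\widehat F$. By (7), it is also within $C/\sqrt u$ of the law of $f(\widehat X_{0:u})$. The triangle inequality completes the proof. ∎

### EC.1.5. Proof of Corollary 2

Take $V(x)=1.1^x$. For $x\ge1$, the generator maps $V$ to $0.1(\lambda-\nu/1.1)V\le-0.02V$. The stationary law is geometric with ratio $\lambda/\nu\le5/6$, so $\pi(V)\le2$.

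Drive a queue started at $x$ and a stationary queue by the same arrival and service clocks. They stay ordered, and they agree once the larger one empties. Until then, $e^{0.02s}V$ evaluated along the larger queue is a supermartingale. Thus, for $|\phi|\le V$,
$$|\mathbb E_x\phi(X(s))-\pi(\phi)|\le2e^{-0.02s}(V(x)+\pi(V))\le6e^{-0.02s}V(x).$$
By Proposition 1(ii), Lemma 1 holds for $h/H$ with absolute constants $(\sigma_0,M)$. Its conclusions about $U$ therefore hold for $h$ with $(H\sigma_0,M)$.

Truncation changes the long-run mean by $\sum_{k>H}(\lambda/\nu)^k\le5/t$. So the distribution function $F_H$ of the truncated mean satisfies $\|F_H-F\|_1\le5/t$.

The density of $\lambda/\nu$ at $y$ is $\frac13\int_3^6\nu\,1(1.5\le y\nu\le2.5)\,d\nu$. It is Lipschitz and supported in $[1/4,5/6]$. Hence $\lambda/(\nu-\lambda)$ has a density of bounded variation, and (13) gives $\|F_H*q_K-F_H\|_1\le CK^{-2}+10/t$.

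Finally, apply (10) to $F_H$, using $K\ge c\sqrt{t/\log t}$, $e^{L/4}\le Ct^{1/8}$ and $e^{-L}\le Ct^{-1/2}$. ∎

## EC.2. Proof of Theorem 2

**The family.** The state consists of a value $y\in[0,1]$ and a clock on $\mathbb R/\mathbb Z$ that moves at unit speed. Whenever the clock returns to $0$, the value is redrawn from a law $\theta$. Here $\theta$ is either $\mathrm{Bernoulli}(p)$ or the point mass at $p$, with $p\in I$. The process starts with clock $0$ and a draw from $\theta$. We take $h=y$, so $f(\theta)=p$.

From every state with clock $0$, the law one time unit later is $\varphi_\theta$, the initial law. This gives the required minorization, with $T(0)\le2$ and $\tau(j)=1$. The laws $\varphi_\theta$ are distinct, which gives the separability assumption of Mittal et al. (2025). A path on $[0,t]$ reveals exactly $N=\lfloor t\rfloor+1$ draws.

**Proof of (a).** We use only Bernoulli laws. Let $\psi:I\to\{-1,1\}$ have integral zero and be constant on each of $\kappa$ intervals that partition $I$. For $0\le\gamma\le\kappa^{1-\beta}$, give $p$ the densities $2\pm\gamma\psi$ on $I$. We first record two facts about these priors.

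If a function has derivative $\phi$, its second difference at step $y$ has $L^1$ norm at most $\min\{2|y|\|\phi\|_1,y^2\operatorname{var}(\phi)\}$, where $\operatorname{var}$ denotes total variation on $\mathbb R$. For the uniform density, this is at most $4|y|^\beta$. For $\gamma\psi$, it is at most $\gamma\min\{|y|,2\kappa y^2\}\le2|y|^\beta$. So Assumption 2 holds with $A=6$.

A function with constant slope $\pm1$ on an interval of length $l$ has $L^1$ norm at least $l^2/4$ there. The $\kappa$ lengths sum to $1/2$, so Cauchy–Schwarz gives
$$W(F_+,F_-)\ge\frac{\gamma}{8\kappa}.\tag{14}$$

*The term $\epsilon$.* Take $\psi(p)=\operatorname{sign}(p-1/2)$, $\kappa=2$ and $\gamma=\epsilon/2$. Then $\mathrm{KL}(\mathbb P^+_{0:t}\|\mathbb P^-_{0:t})\le\chi^2(\mu_+\|\mu_-)\le\epsilon^2$, and (14) gives $W\ge\epsilon/32$.

*The term $R_\beta$.* Let $m=\min\{N+1,\lceil\log_2(4/\epsilon^2)\rceil\}$. Divide $I$ into $n_0=\lceil2\sqrt{N/m}\rceil$ equal cells, of half-length $b\le\frac18\sqrt{m/N}$. On the cell with center $p_0$, use the classical Korkine–Zolotarev function
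$$\psi(p)=\operatorname{sign}\sin\Big((m+1)\arccos\frac{p-p_0}b\Big).$$
It is orthogonal on the cell to all polynomials of degree below $m$. Indeed, substitute $p=p_0+b\cos\alpha$. Such a polynomial times $\sin\alpha$ is a sine polynomial of degree at most $m$, whereas $\operatorname{sign}\sin((m+1)\alpha)$ has only frequencies at least $m+1$.

Take $\kappa=n_0(m+1)\le C\sqrt{Nm}$ and $\gamma=\kappa^{1-\beta}$. Since $m\le C\min\{t,\log(e/\epsilon)\}$, (14) gives $W\ge cR_\beta(t,\epsilon)$.

It remains to bound the divergence. Let $P_p$ be the law of $N$ Bernoulli draws, and let $v=p_0(1-p_0)\ge3/16$. Then
$$\frac{dP_p}{dP_{p_0}}(y)=\sum_{S\subset\{1,\dots,N\}}\Big(\frac{p-p_0}{\sqrt v}\Big)^{|S|}\prod_{i\in S}\frac{y_i-p_0}{\sqrt v},$$
and the products are orthonormal under $P_{p_0}$. By Cauchy–Schwarz and the vanishing moments of $\psi$,
$$\sum_y\Big|\int_{\text{cell}}\psi(p)P_p(y)\,dp\Big|\le2b\Big(\sum_{k=m}^N\binom Nk\Big(\frac{b^2}v\Big)^k\Big)^{1/2}.$$
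If $m=N+1$, this vanishes and the two path laws on $[0,t]$ coincide.

Otherwise, $\binom Nk\le(eN/m)^k$ bounds the $k$th summand by $(e/12)^k\le4^{-k}$. Summing over cells shows that the two path laws have $L^1$ distance at most $2\cdot2^{-m}$. Their ratio lies in $[1/3,3]$, as does the ratio of the priors. Hence $\mathrm{KL}\le\chi^2\le4\cdot2^{-m}\le\epsilon^2$.

The better of the two constructions proves the first claim of (a).

For the second claim, if $\epsilon=\delta$, use the model $\mathbb P^-$ under both priors. The rollouts then have the same law in the two cases. If $\epsilon=J^{-1/2}>\delta$, use the perfect model under each prior. The two samples then have divergence at most $1$, and so total variation distance at most $1/\sqrt2$. In either case, integrate the triangle inequality against the common part of the two sample laws. The two expected errors sum to at least $(1-1/\sqrt2)\,W(F_+,F_-)$.

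**Proof of (b).** Partition $\mathbb R$ into cells of length $l=1/(4\lceil\sqrt t\rceil)$, aligned with $I$. Draw $p$ uniformly from $I$. Let $\theta$ be $\mathrm{Bernoulli}(p)$ if $p$ lies in an even cell, and the point mass at $p$ otherwise. Let $\phi$ be the distance to the union of the even cells, which is $1$-Lipschitz.

If $p$ lies in an odd cell, then $\phi(f(X_{0:t}))=\phi(p)$. If it lies in an even cell, then $\phi(p)=0$. On the middle half of the next cell, $\phi\ge l/4$. That interval has length $l/2$ and lies within $2l$ of $p$. By the Berry–Esseen theorem, the mean of $t$ Bernoulli draws falls in it with probability at least $c$, uniformly in $p\in I$ for large $t$. Therefore
$$W\big(f(X_{0:t}),f(\theta)\big)\ge\mathbb E\phi(f(X_{0:t}))-\mathbb E\phi(p)\ge cl/8.$$

**Proof of (c).** Regard $\mathbb P^\pm_{0:t}$ from (a) as laws $P^\pm$ on $\{0,1\}^N$, and let $\eta=\mathrm{TV}(P^+,P^-)\le\epsilon$. If $\eta=0$, the original mixtures suffice. Otherwise, let $Q^\pm=(P^\mp-P^\pm)_+/\eta$. These are probability laws, and
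$$P^++\eta Q^+=P^-+\eta Q^-.$$

Add a label in $[0,1]$ to the state. Draw the parameter $\theta=(p,y_{1:N},u_{1:N})$ from $\mu_\pm\otimes Q^\pm\otimes U[0,1]^{\otimes N}$, discarding the null set on which two labels $u_j$ coincide. When the clock returns to $0$, a state with label $u_j$, $j<N$, moves to value $y_{j+1}$ and label $u_{j+1}$. Every other state makes a fresh draw from $\mathrm{Bernoulli}(p)\otimes U[0,1]$. Start with clock $0$, at $(y_1,u_1)$ with probability $\eta/(1+\eta)$, and from a fresh draw otherwise.

For each $\theta$, this process is Markov. Fresh labels almost surely avoid $u_1,\dots,u_N$. Hence cycles have length one and $f(\theta)=p$. We have $T(0)=N$ with probability $\eta/(1+\eta)$, and $T(0)=1$ otherwise.

Under either mixture, the first $N$ labels are i.i.d. uniform and independent of the values, whichever start is chosen. The first $N$ values have law $(P^\pm+\eta Q^\pm)/(1+\eta)$, which does not depend on the sign. The two mixtures therefore agree on $[0,t]$. ∎
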